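Claude

*Autonomous unpublished manuscript*

A BOUNDED NUMBER OF STAGES SUFFICES FOR THE BETA–BERNOULLI BANDIT PROBLEM

Key Words: Multi-armed bandit; Multi-stage decision; Beta prior; Better known arm; Adaptivity gap

ABSTRACT

A clinical trial has $k$ treatments with success-or-failure responses and independent beta priors. The Bayes strategy waits for each response before treating the next patient, while an actual trial is run in a few stages. We prove that for every $\epsilon>0$ there is a number of stages, depending on $\epsilon$ alone, which attains a fraction $1-\epsilon$ of the optimal expected number of successes, whatever the number of treatments, the number of patients and the prior parameters. The same holds for the gain over the lowest prior mean, which is the entire value of learning when the prior means are equal. Two stages always attain a fixed fraction of this gain. With equal prior means this is done by an explicit rule which tests the less known treatments and omits the better known ones. The results extend to a geometric trial length, and they are false for general priors.

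## 1. INTRODUCTION

Consider a trial in which each of $N$ patients receives one of $k$ treatments, or arms, and responds with a success or a failure. The success probabilities have independent beta priors, and the expected number of successes is to be maximized. Backward induction solves this problem (Berry and Fristedt, 1985), but its solution needs every response before the next assignment is made. For this reason trials are divided into stages, and it is important to know how much is lost by doing so.

Bayesian designs in stages have mostly been studied for two arms. Canner (1970) treated equal first-stage samples. Berry and Pearson (1985), Witmer (1986) and Clayton and Witmer (1988) treated the case of one known arm. Cheng and Berry (1995) found structural properties of multi-stage designs, Hardwick and Stout (2002) computed optimal few-stage designs, and Cheng, Su and Berry (2003) found the order of the best first stage for fixed priors and large $N$. Yue (1999), which is our starting point, took the priors $Beta(\alpha,\beta)$ and $Beta(c\alpha,c\beta)$, and showed that the better known arm is left out of the first stage when $c$ is large. Yu (2011) showed that the fully sequential value also decreases as an arm becomes better known. In Yue's model a strategy which learns nothing already earns the common prior mean. A design should therefore be judged by what it adds to this amount, and that addition can be arbitrarily small.

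Under other criteria the number of stages must grow with the problem. Perchet et al. (2016) and Gao et al. (2019) showed that the minimax order of regret calls for about $\log\log N$ stages. Agarwal et al. (2017) showed that finding the best of $k$ coins with the optimal order of sample size calls for a slowly growing number of stages. In the Bayesian selection problem of Madani, Lizotte and Greiner (2004), Guha and Munagala (2008) showed that one round of testing is within a constant factor of the optimum if a single observation reveals an arm completely, and that this fails when information arrives gradually. Guha and Munagala (2013) gave a simple strategy which earns half of the optimal reward, but it is fully sequential.

In this paper we show that, for beta priors, a number of stages depending only on $\epsilon$ captures a fraction $1-\epsilon$ of the gain of the Bayes strategy. For fixed priors and $N\to\infty$ this is easy. The content of the theorem is that nothing is held fixed: there may be more arms than patients, successes may be rare, and the priors may carry more information than the trial. We know of no earlier guarantee of this kind, even with a constant in place of $1-\epsilon$. The proof rests on a many-armed answer to Yue's question of which arms can be omitted.

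## 2. ASSUMPTIONS

Let $k\ge2$, and let the success probabilities $\theta_i\sim Beta(\alpha_i,\beta_i)$ be independent, with arbitrary positive parameters. Put

$$a_i=\alpha_i+\beta_i,\quad m_i=\lceil a_i\rceil,\quad \mu_i=\alpha_i/a_i,\quad V_i=\mu_i(1-\mu_i),\quad \Delta_i=\theta_i-\mu_i,\quad \mu_0=\min_i\mu_i .$$

We call $a_i$ the *weight* of arm $i$. After $s$ successes in $n$ observations, its posterior mean is $M_i=\mu_i+X_i$, where $X_i=(s-n\mu_i)/(a_i+n)$.

A strategy $\tau$, possibly randomized, gives arm $\tau_t$ to patient $t$. Its *gain* is $E\sum_{t\le N}(\theta_{\tau_t}-\mu_0)$. In an *$r$-stage design* the patients form at most $r$ consecutive groups, and the size and assignments of a group depend only on responses in earlier groups. Let $S$ and $S_r$ be the suprema of the gain over all strategies and over $r$-stage designs. The expected number of successes is the gain plus $N\mu_0$, so every lower bound for $S_r/S$ also holds for the ratio of expected successes.

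The *value* of a sampling plan is $E\max_iM_i-\mu_0$, computed when sampling ends. Let $G(t)$ be the best value of a sequential plan with at most $t$ observations, and let $\gamma_K$ be the best value of a fixed allocation of at most $K$ observations. Every plan has value at least $G(0)=\max_i\mu_i-\mu_0$, and patient $t+1$ adds at most $G(t)$ to the gain of any strategy.

Let $g_i(t)$ be $EX_i^+$ after $t$ observations of arm $i$ alone. Choosing arm $i$ if $X_i>0$, and another arm otherwise, shows that $g_i(t)\le\gamma_t\le G(t)$. For any plan with at most $t$ observations, optional sampling and the inequality $\mu_0-M_1\le -X_1$ give

$$EX_i^-=EX_i^+\le g_i(t),\qquad E(\max_iM_i-\mu_0)^+\le E\max_iM_i-\mu_0+g_1(t)\le 2G(t). \tag{1}$$

After $hm_i$ observations of arm $i$, $E(X_i|\theta_i)$ is $\Delta_i$ times a factor of at least $h/(h+1)$. Hence, by Jensen's inequality,

$$Ef(X_i)\ge Ef\Big(\frac{h}{h+1}\Delta_i\Big)\quad\text{for every convex } f. \tag{2}$$

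By independence, (2) can be applied to several arms in turn. We also use the fact that, for independent variables $Z_i$,

$$E(\max_iZ_i-z)^+\ge P(\max_iZ_i\le z)\sum_iE(Z_i-z)^+ . \tag{3}$$

This follows by keeping only the outcomes in which exactly one $Z_i$ exceeds $z$.

Given values $v_i\ge0$ on a set of arms, the *knapsack of capacity $K$* maximizes $\sum x_iv_i$ subject to $0\le x_i\le1$ and $\sum x_im_i\le K$. It is solved by taking arms in decreasing order of $v_i/m_i$, at most one of them in part. The maximum $\Psi$ is continuous in the $v_i$, and

$$v_i/m_i\le\Psi/K\quad\text{for every arm not taken in full.} \tag{4}$$

Finally, $kl(p,q)$ is the Kullback–Leibler divergence of two Bernoulli laws. Recall that $kl(p,q)\le(p-q)^2/(q(1-q))$, and that the divergence of two discrete laws $P,Q$ is at least $\sum(\sqrt P-\sqrt Q)^2$.

## 3. KNOWN TRIAL LENGTH

Let $N\ge2$ be known. Our main result is the following.

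**Theorem 3.1** *For every $0<\epsilon<1$ there is an integer $r=r(\epsilon)$ such that*

$$S_r\ge(1-\epsilon)S$$

*for all $k$, all $N$ and all beta priors. One may take $r\le(2/\epsilon)^{C/\epsilon}$, where $C$ is an absolute constant. Moreover, there is $B=B(\epsilon)$ such that two stages suffice whenever $N>B\max(m_i,1/\mu_i)$ for every $i$.*

We first show that two stages attain a constant fraction of $S$. This needs three lemmas.

**Lemma 3.2** $\;g_i(n)\ge \min(nV_i,\sqrt{nV_i})\big/\big(4(a_i+n)\big)$.

Proof: Let $v=nV_i$ and $Z=s-n\mu_i$. The binomial expectation of a convex function is convex in the success probability. So $EZ^+$ is at least its value at $\theta_i=\mu_i$. There $EZ=0$, $EZ^2=v$ and $EZ^4\le v+3v^2$. Hölder's inequality gives $2EZ^+=E|Z|\ge v/\sqrt{1+3v}\ge\frac12\min(v,\sqrt v)$. □

The next lemma limits what can be learned about arms of large weight, however many there are.

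**Lemma 3.3** *Let $n,B\ge1$. Consider only arms with $m_i\ge n/B$, and put $\sigma_i=\min(nV_i,\sqrt{nV_i})/m_i$. Then $\sigma_i\le4(1+B)g_i(n)$. After any plan with at most $t=xn$ observations,*

$$E\sum_{nV_i<1}\frac{|X_i|}{\sigma_i}\le2x,\qquad \Big(E\sum_{nV_i\ge1}\frac{X_i^2}{\sigma_i^2}\Big)^{1/2}\le\sqrt x+Bx .$$

*In particular, $E\max|X_i|\le(2x+\sqrt x+Bx)\max\sigma_i$.*

Proof: The first statement follows from Lemma 3.2. Drop the index $i$. An observation raises $M$ by $(1-M)/w$ with probability $M$, and otherwise lowers it by $M/w$, where $w\ge a+1\ge m$.

If $M\le\mu$, the expected increase of $X^+$ is $M(M+(1-M)/w-\mu)^+$. This is increasing in $M$, and so is at most $V/m$. If $M\ge\mu$, the same bound holds for $X^-$. Since $X$ is a martingale, the expected increase of $|X|$ is at most $2V/m$. This equals $2\sigma/n$ when $nV<1$, which gives the first inequality.

If $nV\ge1$, then $\sigma/V\le B$. Since $M(1-M)\le V+|X|$, the expected increase of $X^2/\sigma^2$ is at most $(1+B|X|/\sigma)/n$. The expected sum $Q$ in the second inequality is nondecreasing in time, so $Q\le x(1+B\sqrt Q)$. Hence $\sqrt Q\le\sqrt x+Bx$. □

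The third lemma is where the shape of the beta density matters. It says that a sequential search cannot find good arms at a cost much below $m_i$ observations per arm. For $y\ge0$ and $0<\epsilon\le1$, define

$$\psi_i(y)=E(\Delta_i-y)^+,\qquad \xi_i(y)=a_i\,kl(\mu_i,\mu_i+y),\qquad \omega_\epsilon(u_0)=\sup_{u\ge u_0}8(1+u)e^{-\epsilon u},$$

with $\xi_i(y)=\infty$ for $y\ge1-\mu_i$ and $\omega_\epsilon(\infty)=0$.

**Lemma 3.4** *(i) $E[\Delta_i;\Delta_i\ge y]=\psi_i(0)e^{-\xi_i(y)}$.*

*(ii) Let an arm $I$ be chosen after any sequential plan of bounded length. Let $p_i=P(I=i)$, and let $t_i$ be the expected number of observations of arm $i$. Then*

$$E[(\Delta_i-(1+\epsilon)y)^+;I=i]\le2\psi_i(y)\Big\{p_i+\frac{t_i}{m_i}\,\omega_\epsilon(\xi_i(y))\Big\}.$$

Proof: Drop the index $i$. The prior density at $\theta$ is proportional to $e^{-a\,kl(\mu,\theta)}/(\theta(1-\theta))$, and the derivative of $kl(\mu,\theta)$ in $\theta$ is $(\theta-\mu)/(\theta(1-\theta))$. So for every $f\ge0$,

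$$E[\Delta f(\xi(\Delta));\Delta>0]=\psi(0)\int_0^\infty f(u)e^{-u}du. \tag{5}$$

This proves (i).

Given $\theta_i=x$, let $H(x)$ be the probability that $I=i$, and let $T(x)$ be the expected number of observations of arm $i$. By the usual change of measure (see Kaufmann, Cappé and Garivier, 2016), the laws of the history under $\theta_i=x$ and $\theta_i=\theta$ have divergence $T(x)kl(x,\theta)$. This is at least $(\sqrt{H(\theta)}-\sqrt{H(x)})^2$. Histories in which arm $i$ is never observed have the same probability under both laws, so also $|H(\theta)-H(x)|\le T(x)$. Therefore

$$\sqrt{H(\theta)}\le\sqrt{H(x)}+\sqrt{T(x)\min\{1,kl(x,\theta)\}} .$$

Average over $x$ drawn from the prior, and note that

$$E\,kl(x,\theta)=kl(\mu,\theta)+E\,kl(x,\mu)\le kl(\mu,\theta)+\frac1{a+1}.$$

For $\theta=\mu+\Delta>\mu$, the Cauchy–Schwarz inequality gives

$$H(\theta)\le2p+2t\min\Big\{1,\frac{1+\xi(\Delta)}a\Big\}\le2p+\frac{4t}{m}(1+\xi(\Delta)). \tag{6}$$

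Let $\phi$ be the inverse of $\xi$, and let $c=1+\epsilon$. Since $\xi$ is convex and $\xi(0)=0$, we have $\phi(cu)\le c\phi(u)$. Using (5) with the variable of integration rescaled by $c$,

$$E[(\Delta-cy)^+(1+\xi(\Delta))]\le\psi(0)\int_0^\infty\Big(1-\frac y{\phi(u)}\Big)^+c(1+cu)e^{-cu}du\le\tfrac12\,\omega_\epsilon(\xi(y))\,\psi(y).$$

The last step uses (5) again and the fact that the integrand vanishes for $u<\xi(y)$. Multiplying (6) by $(\Delta-cy)^+$ and taking expectations proves (ii). □

**Theorem 3.5** *For all $K\ge1$ and $t\ge0$,*

$$G(t)\le125\,(1+t/K)\,\gamma_K . \tag{7}$$

*Consequently $S\le500\,S_2$.*

Proof: Form the knapsack of capacity $K$ on the arms with $m_i\le K$, with values $\psi_i(y)$. By continuity, we can choose $y\ge0$ so that its maximum equals $y$. Let $J$ be the set of arms taken in full, and let $\Psi_J=\sum_J\psi_i(y)\le y$. Let $\gamma$ be the larger of $\max_ig_i(K)$ and the value of the allocation which gives $m_i$ observations to each $i\in J$. Then $G(0)\le\gamma\le\gamma_K$.

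As in the threshold argument of Samuel-Cahn (1984), put $\pi=P(\Delta_i\le y\text{ for all }i\in J)$. By (3),

$$E\max_J\Delta_i^+\ge(1-\pi)y+\pi\Psi_J\ge\Psi_J .$$

By (2) and (1), the left side is at most $4\gamma$. An arm $l$ taken in part contributes at most $\psi_l(0)\le2g_l(K)$ to the knapsack. Hence $y\le6\gamma$.

Now let $I$ be chosen after at most $t=xK$ observations. Then

$$E\Delta_I\le2y+\Psi_J+\sum_{i\notin J,\ m_i\le K}E[(\Delta_i-2y)^+;I=i]+E\max_{m_i>K}|X_i| .$$

In the sum, (4) gives $\psi_i(y)\le ym_i/K\le y$. Since $\omega_1\le8$, Lemma 3.4 bounds the sum by $2y+16yx$. Lemma 3.3 with $n=K$ and $B=1$ bounds the last term by $8\gamma(3x+\sqrt x)\le\gamma(4+28x)$. Adding $G(0)$, we obtain $G(t)\le(35+124x)\gamma$, which proves (7).

Take $K=\lfloor N/2\rfloor$. Then $S\le\sum_{t<N}G(t)\le250N\gamma_K$. A fixed first stage has nonnegative gain, so $S_2\ge(N-K)\gamma_K\ge N\gamma_K/2$. □

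In Yue's model, with any number of arms, the first stage can be written down without computation.

**Corollary 3.6** *Suppose the prior means are equal and $a_1\le\cdots\le a_k$. Give $m_1$ patients to arm 1, then $m_2$ to arm 2, and so on, stopping as soon as $K=\lfloor N/2\rfloor$ patients have been assigned or the arms run out. Omit all other arms from the first stage, and use an arm of largest posterior mean in the second. The gain of this design is at least $S/1000$.*

Proof: Two distinct beta densities with the same mean cross twice, and the one of larger weight is smaller in the convex order. So $\psi_i(y)/m_i$ is nonincreasing in $i$, and in the preceding proof we may take $J$ to be the arms which the rule serves in full. The convex order also gives $g_i(K)\le g_1(K)$, because $E((s-K\mu_i)^+|\theta_i)$ is convex in $\theta_i$. By (2), $g_1(K)\le2g_1(\min(K,m_1))$. Thus the $\gamma$ of that proof is at most twice the value of the rule. □

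To improve the constant to $1-\epsilon$, we sort the arms into those to be tested at once, those to be omitted altogether, and a remainder. Fix an integer $n\ge1$, and let $\gamma=G(3n)$, which is positive by Lemma 3.2. Let $\epsilon=1/h$ for an integer $h\ge24$. Choose $u_0\ge1$ of order $\epsilon^{-1}\log(1/\epsilon)$ with $\omega_\epsilon(u_0)\le\epsilon^4$, and put

$$\delta=\epsilon^5e^{-u_0}/48,\qquad B=17u_0/\delta\ \ge\ \epsilon^{-4}.$$

Call an arm *well known* if $m_i\ge n/B$, and *little known* otherwise.

**Lemma 3.7** *If there are little known arms, there is a nonempty set $J$ of them, with $\sum_Jm_i\le2\epsilon^2n$, which has the following property. Let $\theta^*=\max_J\theta_i$, and let $O$ be the set of little known arms outside $J$ with $n\mu_i>B$. Then every arm $I$ chosen after at most $n$ observations satisfies*

$$E[(\theta_I-\theta^*)^+;I\in O]\le161\,\epsilon\gamma .$$

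Proof: If the little known arms have $\sum m_i\le\epsilon^2n$, let $J$ contain all of them. Otherwise form their knapsack of capacity $\epsilon^2n$, with values $E(\theta_i-z)^+$. Choose the real number $z$ so that the maximum is $\gamma/\epsilon$, and let $J$ be the arms taken in full or in part. Then $\sum_Jm_i\le2\epsilon^2n$. By (1) and (2),

$$E\max_J\Delta_i^+\le4\gamma,\qquad E(\theta^*-\mu_0)^+\le5\gamma . \tag{8}$$

We first show that $\theta^*$ rarely falls below $z$. The knapsack has $\sum x_i\ge\epsilon^2B\ge\epsilon^{-2}$, and each value is at least $\mu_0-z$. So $z\ge\mu_0-\epsilon\gamma$, and $E(\theta^*-z)^+\le6\gamma$. Fix $l\in J$, and let $\pi$ be the probability that $\theta_i\le z$ for all other $i\in J$. By (3), $6\gamma\ge\pi(\gamma/\epsilon-6\gamma)$, so $\pi\le12\epsilon\le1/2$. Markov's inequality and (8) now give $z\le\mu_0+10\gamma$. Since $E\Delta_l^-\le2\gamma$,

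$$E(z-\theta^*)^+\le\pi E(z-\theta_l)^+\le144\,\epsilon\gamma . \tag{9}$$

Next let $i\in O$. By (4),

$$E(\theta_i-z)^+\le\frac{\gamma m_i}{\epsilon^3n}\le\epsilon\gamma . \tag{10}$$

Hence $\mu_i\le z+\epsilon\gamma$, and $y_i=z+2\epsilon\gamma-\mu_i$ lies in $[\epsilon\gamma,11\gamma]$. We claim that $\xi_i(y_i)>u_0$.

Suppose not, and drop the index. Then $y<1-\mu$. On the event $\Delta\ge y$ we have $\theta-z=\Delta-y+2\epsilon\gamma\ge\epsilon\Delta/6$. So Lemma 3.4(i), (10) and $\gamma\le y/\epsilon$ give

$$\psi(0)e^{-u_0}\le\frac{6ym}{\epsilon^5n}.$$

By Lemma 3.2, $\psi(0)\ge g(m)\ge\frac18\min(V,\sqrt{V/m})$. Therefore

$$y\ge\delta\,\frac nm\,\min(V,\sqrt{V/m}),\qquad\text{where } \frac nm>B .$$

If $mV\ge1$, this gives $my\ge\delta B$ and $my^2/V\ge(\delta B)^2$. If $mV<1$, it gives $y\ge\delta BV\ge V$. In that case $y<1-\mu$ forces $\mu\le1/2$, so $my\ge\delta nV\ge\delta B/2$, because $n\mu>B$.

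In both cases $m\min(y,y^2/V)\ge\delta B/2$. As $y<1$, it follows that $m>1$, and so $a\ge m/2$. But then

$$\xi(y)=a\int_0^y\frac{s\,ds}{(\mu+s)(1-\mu-s)}\ge\frac{ay^2}{2(V+y)}\ge\frac m8\min\Big(y,\frac{y^2}V\Big)\ge\frac{\delta B}{16}>u_0 .$$

This contradiction proves the claim.

By Lemma 3.4(ii) and (10),

$$\sum_{i\in O}E[(\Delta_i-(1+\epsilon)y_i)^+;I=i]\le2\epsilon\gamma\sum p_i+\frac{2\epsilon\gamma}n\sum t_i\le4\epsilon\gamma .$$

Since $\mu_i+(1+\epsilon)y_i\le z+13\epsilon\gamma$, this and (9) prove the lemma. □

Let $R$ be the set of arms outside $J\cup O$. Each of them is well known or has $n\mu_i\le B$. There may be arbitrarily many, but we shall see that on average only a bounded number need close attention.

Think of each arm as having a *tape* of responses, the tapes being independent. A *reading rule* reads one entry at a time, always the next unread entry of a tape chosen on the basis of the past.

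**Lemma 3.8** *Split the tapes into two groups. Let $F$ and $F'$ be nonnegative functions of the entries read from the first and the second group, respectively. For any rule with at most $T$ readings,*

$$E(FF')\le(\sup EF)(\sup EF'),$$

*where the suprema are over all such rules.*

Proof: Let $f_s$ be the largest expected final value of $F$, given the entries read so far from the first group, when at most $s$ readings remain. Define $f'_s$ in the same way. Both are nondecreasing in $s$, and a reading changes the data of only one group. So $f_{T-t}f'_{T-t}$, evaluated after $t$ readings, is a supermartingale which dominates $FF'$. □

For $x\in[0,1]$, the *reduced problem* consists of the arms in $R$ and a known arm with success probability $x$. Gains are still measured from $\mu_0$. The next lemma holds also when the known arm is absent, with $\Gamma=\gamma$.

**Lemma 3.9** *Let $\Gamma=\gamma+|x-\mu_0|$. For every deterministic strategy $\tau$ in the reduced problem there is an $r$-stage design whose gain on the first $t$ patients is at least that of $\tau$ minus $\epsilon n\Gamma$, for all $t\le n$. Here $r$ is bounded by a fixed polynomial in $B$ and $1/\epsilon$.*

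Proof: In this proof $C$ denotes quantities bounded by fixed polynomials in $B$. Let $0<\eta\le B^{-2}$, to be chosen later. We may assume $n\ge\eta^{-2}$, since otherwise $\tau$ itself needs at most $\eta^{-2}$ stages.

Let $Y$ be the largest of $|x-\mu_0|$ and the $|M_i-\mu_0|$, $i\in R$. After any plan with at most $2n$ observations,

$$EY\le C\Gamma . \tag{11}$$

Indeed, (1) controls the positive deviations, and Lemma 3.3 controls the negative deviations of well known arms. Any other arm in $R$ has $\mu_i\le B/n\le1/2$ and $m_iV_i\le1$. For it, Lemma 3.2 gives $\mu_0-M_i\le\mu_i\le2V_i\le16g_i(m_i)\le16\gamma$.

*Step 1: a strategy with few active arms.* Call $i\in R$ *regular* if $\eta nV_i\ge1$, and *sparse* otherwise. A regular arm is well known, and has $a_i\ge m_i/2\ge n/(2B)$.

The strategy $\tau'$ follows $\tau$, but at first it ignores the responses of each regular arm. In their place it gives $\tau$ independent artificial Bernoulli$(\mu_i)$ responses. Let $\ell_i$ be their number, and let $Z_i$ be their sum minus $\ell_i\mu_i$. The arm becomes *active* as soon as

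$$Z_i^2+V_i\ell_i\ge\eta nV_i ,$$

and from then on its real responses are used. Its tape thus consists of artificial entries followed by real ones. At all times

$$|Z_i|\le2\sqrt{\eta nV_i},\qquad \ell_i\le2\eta n . \tag{12}$$

The responses of a sparse arm are always real. Its *rare* response is a success if $\mu_i\le1/2$, and a failure otherwise. It becomes active at its first rare response.

Let $A$ be the number of active arms. A reading of an inactive sparse arm activates it with probability at most $2V_i\le2/(\eta n)$. A reading of an inactive regular arm increases $(Z_i^2+V_i\ell_i)/(\eta nV_i)$ by $2/(\eta n)$ in expectation. Hence $EA\le4/\eta$ for every rule with at most $2n$ readings.

Now split the arms, including the known arm, into two groups by fair coin tosses. Let $A_1$ and $Y_2$ be $A$ and $Y$ restricted to the first and the second group. The average of $4A_1Y_2$ over the splits is at least $(A-1)Y$. So Lemma 3.8 and (11) give, for every such rule,

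$$E(AY)\le C\Gamma/\eta . \tag{13}$$

*Step 2: $\tau'$ is nearly as good as $\tau$.* Let $M_i=\mu_i+X_i$ be the true posterior mean under $\tau'$. Let $\tilde M_i=\mu_i+\tilde X_i$ be the mean computed as if all entries were real. They differ only for regular arms. Put

$$\rho=1+\max|X_i|/\sigma_i,\qquad \tilde\rho=1+\max|\tilde X_i|/\sigma_i ,$$

with maxima over regular arms. By Lemma 3.3, $\sigma_i\le C\gamma$ and $E\rho^2\le C$. By (12),

$$|\tilde M_i-M_i|\le\frac{|Z_i|+\ell_i|X_i|}{a_i}\le4\sqrt\eta\,\sigma_i\rho . \tag{14}$$

Let $\Lambda$ be the likelihood ratio of the entries read, for wholly real tapes against the tapes of $\tau'$. It depends only on the entries of regular arms. Expectations below refer to the tapes of $\tau'$. The next entry of arm $i$ has success probability $\tilde M_i$ in the first model and $M_i$ in the second. During the first $n$ readings, regular arms satisfy

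$$\tilde M_i(1-\tilde M_i)\ge \frac{V_i}{(1+2B)^2},\qquad \frac{\sigma_i^2}{V_i}\le \frac{B^2}n .$$

So (14) gives $kl(M_i,\tilde M_i)\le C\eta\rho^2/n$. By the chain rule for divergences, every rule with at most $n$ readings satisfies

$$E(\sqrt\Lambda-1)^2\le-E\log\Lambda\le C\eta,\qquad E|\Lambda-1|\le C\sqrt\eta . \tag{15}$$

Let $N_i$ be the number of the first $t$ patients given arm $i$. Put

$$F=\sum N_i(M_i-\mu_0),\qquad \tilde F=\sum N_i(\tilde M_i-\mu_0),$$

where the means are taken after $t$ steps and the sums include the known arm. The gains of $\tau'$ and $\tau$ are $EF$ and $E(\Lambda\tilde F)$. By (14), $E|\tilde F-F|\le C\sqrt\eta\,n\gamma$.

Also $|\tilde F|\le n(Y'+C\gamma\tilde\rho)$, where $Y'$ is $Y$ with the regular arms left out. Lemma 3.8, (11) and (15) give $E(|\Lambda-1|Y')\le C\sqrt\eta\,\Gamma$. Next, $\tilde\rho\le5\rho$ by (14), and $E(\Lambda\tilde\rho^2)\le C$ by Lemma 3.3 applied to real tapes. Hence

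$$E(|\Lambda-1|\tilde\rho)\le\{E(\sqrt\Lambda-1)^2\}^{1/2}\{2E(\Lambda+1)\tilde\rho^2\}^{1/2}\le C\sqrt\eta .$$

So the gains of $\tau$ and $\tau'$ differ by at most $C\sqrt\eta\,n\Gamma$.

*Step 3: running $\tau'$ in stages.* Extend $\tau'$ arbitrarily beyond $n$ steps, and let $b=\lceil\eta^2n\rceil\le2\eta^2n$. We keep a store of unused responses for each active arm, a device used for delayed feedback by Joulani, György and Szepesvári (2013). The design repeats the following cycle of two stages.

(a) Treat enough patients on each active arm to bring its store up to $b$ responses.

(b) Make a trial run of the next $b$ steps of $\tau'$, stopping early if a regular arm becomes active. Use stored responses for active arms and artificial responses for inactive regular arms. For inactive sparse arms, guess that the response is not the rare one. Then, in one stage, treat a patient for each step of the trial run which does not use an active arm.

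After (b), advance $\tau'$ through the steps of the trial run with the true responses, stopping after the first wrong guess if there is one. The responses of the later patients in (b) are never read. In this way the design follows the path of $\tau'$ exactly.

A cycle either advances $\tau'$ by $b$ steps or activates an arm. A newly active arm receives $b$ patients at the start of the next cycle. Hence at most $2n/b+2$ cycles, or $4\eta^{-2}+4$ stages, are needed for $n$ patients.

Fix $t\le n$, and let $N_i'$ be the number of the design's first $t$ patients given arm $i$. Let $v<t$ be the number of steps of $\tau'$ completed before the cycle containing patient $t$. These steps correspond to distinct earlier patients on the same arms. Each of the other $t-v$ patients is in a store, was discarded after a wrong guess, or belongs to the current stage (b). Every wrong guess which ends a cycle activates an arm. Therefore

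$$\sum_i|N_i-N_i'|\le2(t-v)\le2b(2A+1),$$

where $A$ may be counted at step $v$ or at any later time.

Both sets of counts are determined by a rule with at most $2t$ readings. First run $\tau'$ for $t$ steps. Then replay the design up to patient $t$, reading any further entries used in its trial runs. Each of these entries belongs to one of the design's first $t$ patients. Conditioning on what this rule reads, and using (11) and (13), we find that the gains of $\tau'$ and the design differ by at most

$$2b\,E[(2A+1)Y]\le C\eta\,n\Gamma .$$

Choosing $\eta$ so that the losses in Steps 2 and 3 total at most $\epsilon n\Gamma$ completes the proof. □

Proof of Theorem 3.1: For use in Section 4, we let $N$ be random, independent of everything else, and at most $n$. We shall show that

$$S_r\ge S-171\,\epsilon\,n\,G(3n), \tag{16}$$

with $r$ bounded by a fixed polynomial in $B$ and $1/\epsilon$. If all arms are well known, this follows from Lemma 3.9 applied to an optimal strategy. So suppose that $J$ is nonempty.

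Let $U(x)$ be the optimal gain in the reduced problem. It is a maximum of linear functions with slopes in $[0,n]$. In any strategy for the original problem, replace the success probability of each patient on $J\cup O$ by $\theta^*$, keeping the assignments unchanged. Given the parameters and tapes of $J\cup O$, the result is a strategy for the reduced problem with $x=\theta^*$. So Lemma 3.7 gives

$$S\le EU(\theta^*)+161\,\epsilon n\gamma .$$

Our first stage gives $hm_i$ patients to each $i\in J$, which is at most $2\epsilon n$ patients in all. Let $M^*=\max_JM_i$ after this stage. Since $U$ is convex and nondecreasing, (2) and (8) give

$$EU(M^*)\ge EU\Big(\max_J\Big(\theta_i-\frac{\Delta_i}{h+1}\Big)\Big)\ge EU(\theta^*)-4\epsilon n\gamma .$$

Now regard an arm attaining $M^*$ as the known arm, and ignore its later responses. Run the design of Lemma 3.9 for an optimal strategy with $x=M^*$. By (1), $E|M^*-\mu_0|\le3\gamma$, so this loses at most $4\epsilon n\gamma$.

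The first stage has nonnegative gain. It delays the rest of the design by at most $2\epsilon n$ patients, each of whom would have added at most $\gamma$. The four losses add up to (16). If $R$ is empty, only the known arm is used after the first stage, and the design has two stages.

For known $N$ take $n=N$ and $K=\lfloor N/2\rfloor$. By (7), $NG(3N)\le1250N\gamma_K\le2500\,S$. Thus (16), with $\epsilon$ divided by an absolute constant, gives $S_r\ge(1-\epsilon)S$. The bound on $r$ follows because $\log B$ is of order $\epsilon^{-1}\log(1/\epsilon)$. Finally, $R$ is empty when $N>B\max(m_i,1/\mu_i)$ for every $i$. □

The next result shows that the number of stages must grow as $\epsilon$ decreases, and that the assumption on the priors cannot be dropped. The argument for (ii) is in the spirit of the lower bound of Agarwal et al. (2017).

**Theorem 3.10** *Let $r\ge1$.*

*(i) For two arms with a common beta prior, the infimum of $S_r/S$ over priors and $N$ is at most $1-1/r$.*

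*(ii) For independent arms with a common two-point prior, the best $r$-stage design can earn an arbitrarily small fraction of the optimal expected number of successes.*

Proof: (i) Let the prior have mean $1-q$ and weight $a$. Using arm 1 until it fails, and arm 2 afterwards, gives

$$S\ge(1-Nq)\frac q{a+N}\binom N2 .$$

After $t$ responses, $\max_iX_i\le qt/a$. A failure occurs with probability at most $Nq$. For a deterministic design, let $0=t_0\le\cdots\le t_r=N$ be the ends of the stages when no failure occurs. Its gain is at most

$$\frac qa\Big\{\sum_st_{s-1}(t_s-t_{s-1})+N^3q\Big\}\le\frac qa\Big\{\frac{N^2}2\Big(1-\frac1r\Big)+N^3q\Big\}.$$

Randomization cannot improve this bound. Let $q\to0$, then $a\to\infty$, and then $N\to\infty$.

(ii) Fix $0<q\le1/2$, and let $k=N$. Each arm is *perfect*, meaning $\theta_i=1$, with probability $1/N$, and otherwise has $\theta_i=q$. Try the arms in turn, leaving each at its first failure. An imperfect arm takes at most two patients on average. So for large $N$ the expected number of successes is at least

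$$\sum_{i\le N/4}\frac1N\Big(1-\frac1N\Big)^{i-1}\frac N2\ge\frac N{12}.$$

Now consider an $r$-stage design. Put $L_0=0$ and $L_s=(r/q)\,q^{-L_{s-1}}$. An arm used at most $L_{s-1}$ times before stage $s$ is perfect with posterior probability at most $2q^{-L_{s-1}}/N$. At most $N/L_s$ arms have been used more than $L_s$ times by the end of stage $s$, and they are determined before that stage begins. Summing over the stages, the probability that some perfect arm is used more than $L_r$ times is at most $2q$.

There is one perfect arm on average, so the design earns at most $qN+2qN+L_r$. Let $N\to\infty$ and then $q\to0$. □

## 4. UNKNOWN TRIAL LENGTH

Now let $N$ be random and independent of the arms and the responses. A strategy specifies an infinite sequence of assignments, of which the first $N$ count. Only a moment condition is needed. The geometric distribution considered by Witmer (1986) and Yue (1999) satisfies it with $\kappa=6$.

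**Theorem 4.1** *Suppose $\nu=EN\ge2$ and $EN^3\le\kappa\nu^3$. Then, for all $k$ and all beta priors, $S\le750\kappa S_2$. Moreover, for every $\epsilon>0$ there is $r=r(\epsilon,\kappa)$ such that $S_r\ge(1-\epsilon)S$.*

Proof: Let $K=\lfloor\nu/2\rfloor\ge\nu/4$. Then $S\ge S_2\ge E(N-K)^+\gamma_K\ge\nu\gamma_K/2$. By (7),

$$S\le E\sum_{t<N}G(t)\le125\gamma_K\,E(N+2N^2/\nu)\le375\kappa\nu\gamma_K ,$$

which proves the first statement.

Let $L\ge1$ and $n=\lceil L\nu\rceil$. Under any strategy, the patients after the $n$th add at most

$$125\gamma_K\,E[N+2N^2/\nu;\,N>n]\le375\kappa\nu\gamma_K/L\le750\kappa S/L .$$

Choose $L$ so that this is at most $\epsilon S/2$. By (7), $nG(3n)$ is at most an absolute constant times $L^2S$. Applying (16) to $\min(N,n)$, with an accuracy depending only on $\epsilon$ and $L$, gives a design which loses at most $\epsilon S/2$ on the first $n$ patients. In one further stage, give all later patients an arm fixed in advance. Their gain is nonnegative. □

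## 5. DISCUSSIONS

We have shown that, for beta priors, the number of stages needed for a given efficiency is bounded independently of the size of the trial, the number of treatments and the strength of the priors. The proof also describes the role of each arm. Arms whose weight is small compared with $N$, and whose successes are not rare, can be dealt with in one stage: some are tested and the others are omitted for good. Further stages are needed only for arms with rare successes, and for arms whose weight is at least of order $N$.

The best rate is not determined here. By Theorems 3.1 and 3.10, the number of stages required lies between $1/\epsilon$ and $(2/\epsilon)^{C/\epsilon}$, and we expect the lower bound to be nearer the truth. Likewise, the worst value of $S/S_2$ lies between 2 and 500, and we have not tried to reduce the upper constant. The design of Corollary 3.6 is explicit, but that of Theorem 3.1 imitates an optimal strategy for the reduced problem, and we make no claim about the cost of computing it. Finally, our bounds compare gains. They do not say that the regret of a design, measured from the best arm, is within a constant factor of the Bayes regret.
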